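# Coresets for $(k,\ell)$-Median Clustering under Continuous Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(k,\ell)$-median clustering of $n$ polygonal curves in $\mathbb R^d$, each of positive length and with at most $m$ vertices, under continuous dynamic time warping (CDTW) and under its length-normalized version, the average Fréchet distance. Both integrate the $p$-th power of the distance between matched points. For constant positive integers $p,d,\ell$ we determine how the size of an $\varepsilon$-coreset, meaning a weighted subset of the input, depends on $m$. Under the average Fréchet distance, size $\tilde O(k^2\varepsilon^{-2}m^{p/(p+1)})$ suffices, independent of $n$ and of all edge lengths. Size $\Omega(km^{p/(p+1)})$ is necessary if $d\ge2$ and $\ell\ge5$. In the standard case $p=1$ the answer is therefore $\sqrt m$, up to logarithmic factors. The same bounds hold under CDTW for $k=1$. For $k\ge2$, CDTW admits no sublinear coresets in general, even for segments on a line. For constant $k$ we restore the upper bound up to factors polylogarithmic in $n$ and in the ratio of the input lengths. Our main tool is a sharp weak triangle inequality. We also obtain polynomial-time $(1+\varepsilon)$-approximation algorithms for both distances when $k$ is constant.

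## 1 Introduction

An $\varepsilon$-coreset replaces a large data set by a small weighted one on which every clustering has the same cost up to a factor $1\pm\varepsilon$. Buchin and Rohde [9] constructed coresets for $(k,\ell)$-median clustering under the Fréchet distance. In this problem one seeks $k$ center curves, each with at most $\ell$ vertices, that minimize the sum of the distances from the input curves to their nearest centers.

Their choice of distance is a compromise. Dynamic time warping (DTW) sees only vertices and so depends on how a trajectory was sampled. The Fréchet distance sees the entire curve, but a single outlying point can determine it. The median objective protects against outlying *curves*. It does not protect against outlying *parts* of curves: if every trajectory contains one large measurement error, then every distance is dominated by an error.

A natural way to avoid both defects is to integrate the distance between matched points along both curves, instead of maximizing it. The result is called the summed or integral Fréchet distance, or continuous dynamic time warping (CDTW). We denote it by $d_S$. Dividing by the total length of the two curves gives the average Fréchet distance $d_A$.

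Clustering under CDTW has been studied experimentally [4], but to our knowledge neither coresets nor approximation guarantees are known for it. Both ingredients of [9] are missing: these distances are not metrics, and they are given by transcendental expressions, for which the usual VC dimension bounds do not apply.

In this work we supply substitutes for both ingredients and show that the resulting dependence on the complexity of the curves is optimal up to logarithmic factors.

### 1.1 Related Work

Driemel, Krivošija and Sohler [13] introduced $(k,\ell)$-clustering. Cheng and Huang [10] gave a $(1+\varepsilon)$-approximation for the median objective under the Fréchet distance in $\mathbb R^d$. The coresets of [9] combine sensitivity sampling [16, 17, 22] with the VC dimension bound of Driemel et al. [14]. Braverman et al. [5] removed the dependence on $n$, Cohen-Addad et al. [11] reached size $\tilde O(kd\ell\varepsilon^{-2}\log m)$, and Munteanu et al. [25] studied dimension reduction for this problem.

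The closest work is by Conradi, Kolbe, Psarros and Rohde [12], who construct coresets under discrete DTW of size polynomial in $m$ and logarithmic in $n$. They use Lemire's weak triangle inequality [23], and they bound the VC dimension of an approximation of DTW that is defined by threshold tests. We follow this general plan. Their results do not transfer by resampling, because the number of samples needed to approximate CDTW is not bounded in terms of $m$ and $\varepsilon$.

Integral versions of the Fréchet distance go back to Brakatsoulas et al. [3] and M. Buchin [8]. We use the definition of Maheshwari, Sack and Scheffer [24], who gave an approximation algorithm whose running time depends on the edge lengths. K. Buchin, Nusser and Wong [7] compute CDTW exactly in one dimension. See [6, 15] for recent work in higher dimensions. Brankovic et al. [4] proposed heuristics for $(k,\ell)$-median clustering under CDTW.

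Under CDTW the length of a center acts as a multiplicative weight. Clustering of points with weighted centers was studied by Har-Peled [21] and by Feldman and Schulman [18].

### 1.2 Our Contributions

Throughout, $p,d,\ell$ are constant positive integers, where $p$ is the power to which distances are raised before integrating. We put
$$\theta=\frac p{p+1},$$
so that $m^\theta=\sqrt m$ in the standard case $p=1$. Input curves have positive length and at most $m$ vertices, and $\varepsilon\in(0,1/2)$. Hidden constants, including exponents written $O(1)$, may depend on $p,d,\ell$, and on $k$ where $k$ is declared constant. Running times refer to a real RAM that can extract real roots of polynomials of constant degree.

**Theorem 1.** *Given $n$ weighted curves, one can compute in time $nm^{O(1)}+O(nk)$, with probability at least $2/3$, an $\varepsilon$-coreset for $(k,\ell)$-median clustering under $d_A$ of size*
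$$O\big(k^2\varepsilon^{-2}\,m^\theta\log(km)\log(km/\varepsilon)\big).$$
*For $k=1$ the same holds under $d_S$.*

**Theorem 2.** *Let $k$ be constant. Given $n$ unweighted curves whose lengths differ by a factor of at most $\Lambda$, one can compute in time $nm^{O(1)}+O(n^2)$, with probability at least $2/3$, an $\varepsilon$-coreset under $d_S$ of size*
$$O\big(\varepsilon^{-2}\,\Gamma\log(\Gamma)\log(m/\varepsilon)\big),\qquad\text{where }\Gamma=m^\theta\log(2m)\log(2\Lambda)\log(2n).$$

Neither the exponent $\theta$ nor the dependence on $\Lambda$ is an artifact of the method.

**Theorem 3.** *The following hold for coresets that are weighted subsets of the input.*

1. *Let $d\ge2$, $\ell\ge5$, $k\ge1$, and let $m$ be sufficiently large in terms of $p$. There is an input for which every $\frac12$-coreset, under $d_A$ or under $d_S$, has size $\Omega(km^\theta)$.*
2. *Let $k,\ell\ge2$. For every $n$ there are $n$ segments on a line, with $\Lambda=2^{O(n)}$, such that every $\frac12$-coreset under $d_S$ contains all of them.*

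Normalizing by length thus decides whether sublinear coresets exist for $k\ge2$. We also obtain approximation schemes, with no assumption on lengths and no additional center vertices.

**Theorem 4.** *Let $k$ be constant. Under $d_A$, and under $d_S$ if $k=1$, a $(1+\varepsilon)$-approximate $(k,\ell)$-median solution can be computed with probability at least $2/3$ in time $nm^{O(1)}+(m/\varepsilon)^{O(1)}$. Under $d_S$, for any constant $k$, one can be computed deterministically in time $(nm/\varepsilon)^{O(1)}$.*

The central step is a weak triangle inequality with factor $m^\theta$ for a slightly augmented CDTW (Theorem 6). It shows that $d_A$ is a quasi-metric on curves of constant complexity. It also shows that an input curve behaves like one weighted point of a quasi-metric space, up to a factor $O(m^\theta)$. The second step is a semialgebraic $(1+\varepsilon)$-approximation of CDTW whose complexity does not depend on the edge lengths.

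### 1.3 Organization

Section 2 collects sensitivity bounds for quasi-metric spaces. Section 3 contains the geometric results and the coreset algorithm. Section 4 derives the approximation schemes, and Section 5 proves the lower bounds.

## 2 Coresets for Generalized $k$-Median Clustering in Quasi-Metric Spaces

We write $a\lesssim b$ for $a=O(b)$, and $a\approx b$ if also $b\lesssim a$.

**Definition 1.** Let $T$ be a finite set with weights $\mu_\tau>0$ and with nonnegative functions $f_\tau$ on a common set of queries. Put $\operatorname{cost}(C)=\sum_\tau\mu_\tau f_\tau(C)$.

- An *$\varepsilon$-coreset* is a subset $S\subseteq T$ with weights $w_\tau>0$ such that $\big|\sum_{\tau\in S}w_\tau f_\tau(C)-\operatorname{cost}(C)\big|\le\varepsilon\operatorname{cost}(C)$ for all queries $C$.
- Numbers $\gamma_\tau$ are *sensitivity bounds* if $\mu_\tau f_\tau(C)\le\gamma_\tau\operatorname{cost}(C)$ for all $\tau$ and $C$.

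**Definition 2.** A *quasi-metric* on $X$ is a symmetric function $\Delta\ge0$ with $\Delta(a,a)=0$ and $\Delta(a,c)\le\beta(\Delta(a,b)+\Delta(b,c))$ for a constant $\beta\ge1$.

In this section $T\subseteq X$ has $n$ elements, distances can be evaluated in constant time, and $\Delta(\tau,C)=\min_{c\in C}\Delta(\tau,c)$.

### 2.1 Sensitivity Bounds

The first lemma combines the adaptive sampling of Aggarwal et al. [1] with the argument of [22] and [9, Lemma 1]. We include the proof because we have only a relaxed triangle inequality.

**Lemma 1.** *Let $f_\tau(C)=\Delta(\tau,C)$ for $C\subseteq X$ with $1\le|C|\le k$. Sensitivity bounds with sum $O(k)$ can be computed in time $O(nk)$ with probability at least $9/10$.*

*Proof.* Let $O^*$ be the least cost of at most $k$ centers from $T$. Moving each center to its nearest point of $T$ shows that $O^*\le2\beta\operatorname{cost}(C)$ for every query $C$.

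Start with a set $Z$ consisting of one point of $T$. Repeatedly add a point $\tau$ drawn with probability proportional to $\mu_\tau\Delta(\tau,Z)$, stopping if the cost is zero. Consider a cluster of the solution of cost $O^*$, with center $c$, weight $N$ and cost $O_c$, and let $r=\Delta(c,Z)$. Its cost under $Z$ is at most $\beta(O_c+Nr)$. Call the cluster *bad* if $Nr>4\beta O_c$. The other clusters together cost at most $5\beta^2O^*$.

The *core* of the cluster consists of its points within distance $2O_c/N$ of $c$, and has weight at least $N/2$. In a bad cluster, each core point has distance at least $r/\beta-2O_c/N\ge r/(2\beta)$ from $Z$. The core therefore carries at least a fraction $1/(8\beta^2)$ of the cluster's current cost. So while $\operatorname{cost}(Z)>10\beta^2O^*$, each draw hits the core of a bad cluster with probability at least $1/(16\beta^2)$, and that cluster is never bad again. By Markov's inequality, after $\lceil160\beta^2k\rceil$ draws we have $\operatorname{cost}(Z)\le10\beta^2O^*$ with probability at least $9/10$.

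Assume this holds. Let $V$ be the Voronoi cell of $z\in Z$ and let $\mu(V)$ be its weight. Averaging $\Delta(z,C)\le\beta(\Delta(z,\sigma)+\Delta(\sigma,C))$ over $\sigma\in V$ gives $\Delta(z,C)\lesssim\operatorname{cost}(C)/\mu(V)$. For $\tau\in V$ it follows that
$$\mu_\tau\Delta(\tau,C)\lesssim\left(\frac{\mu_\tau\Delta(\tau,z)}{\operatorname{cost}(Z)}+\frac{\mu_\tau}{\mu(V)}\right)\operatorname{cost}(C),$$
where the first fraction is omitted if $\operatorname{cost}(Z)=0$. The expressions in parentheses sum to at most $1+|Z|$. ∎

The second lemma allows weighted centers. Bounds of this kind are due to Feldman and Schulman [18], and the peeling step is that of Varadarajan and Xiao [26].

**Lemma 2.** *Let $T$ be unweighted. Let a query consist of at most $k$ centers $c\in X$ with weights $W_c>0$, and let $f_\tau=\min_cW_c\Delta(\tau,c)$. Sensitivity bounds with sum $O((k+2)!\log(2n))$ can be computed in time $O(k^2n^2)$.*

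*Proof.* For nonempty $P\subseteq T$ we construct $Q_k(P)\subseteq P$, of size at most $(k+2)!$, with the following property. If at most $k$ closed balls cover $Q_k(P)$, then they cover $P$ after their radii are multiplied by $4\beta^3+\beta$.

Let $Q_0(P)$ be any one point. For $k\ge1$, let $Q_k(P)=P$ if $|P|\le k+1$. Otherwise run a farthest-first traversal. It gives $k+1$ points at pairwise distance at least some $r$, such that all of $P$ is within distance $r$ of the first $k$ of them. The Voronoi cells $P_i$ of these $k$ points have diameter at most $2\beta r$. Let $Q_k(P)$ consist of the $k+1$ points and the sets $Q_{k-1}(P_i)$. The size bound follows by induction, and the construction takes time $O(k^2|P|)$.

In any cover of $Q_k(P)$, some ball contains two of the $k+1$ points, so its radius $R$ satisfies $r\le2\beta R$. If this ball meets $P_i$, its enlargement covers $P_i$. If it does not, the other $k-1$ balls cover $Q_{k-1}(P_i)$, and induction applies. This proves the property. Applied to the radii $(\max_{\tau\in Q_k(P)}f_\tau)/W_c$, it gives
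$$\max_{\tau\in P}f_\tau\lesssim\max_{\tau\in Q_k(P)}f_\tau.$$

Now repeatedly remove $Q_k$ of the remaining points, which partitions $T$ into layers. If $\tau$ is in layer $i$, then each of the first $i$ layers contains some $\sigma$ with $f_\tau\lesssim f_\sigma$. Hence $O(1/i)$ is a sensitivity bound for $\tau$. Summing over the layers proves the claim. ∎

### 2.2 Coresets by Sensitivity Sampling

We use the following result of Feldman, Schmidt and Sohler.

**Theorem 5** ([17, Theorem 31]). *Suppose we are given sensitivity bounds $\gamma_\tau\ge1/n$ with sum $\Gamma$. Suppose also that, for every choice of scalars $a_\tau\ge0$, the range space on $T$ with ranges $\{\tau\mid a_\tau f_\tau(C)\ge r\}$ has VC dimension at most $\mathcal D$. Then for $\varepsilon,\delta\in(0,1/2)$ one can sample in time $O(n)$ a weighted subset of size $O(\varepsilon^{-2}\Gamma(\mathcal D\log(2\Gamma)+\log(1/\delta)))$ that is an $\varepsilon$-coreset with probability at least $1-\delta$.*

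## 3 Coresets for $(k,\ell)$-Median Clustering under Continuous Dynamic Time Warping

Let $\mathbb X^d_m$ be the set of polygonal curves in $\mathbb R^d$ with at most $m$ vertices. We allow repeated and collinear vertices, so $\mathbb X^d_\ell$ is parameterized by $\mathbb R^{d\ell}$. A curve $\tau$ is parameterized by arc length on $[0,\operatorname{len}\tau]$.

**Definition 3.** A *matching* of $\sigma$ and $\tau$ is a polygonal path $M$ from $(0,0)$ to $(\operatorname{len}\sigma,\operatorname{len}\tau)$ that is nondecreasing in both coordinates. Put
$$I(M)=\int_M\|\sigma(s)-\tau(t)\|^p\,(ds+dt),\qquad H(M)=\max_{(s,t)\in M}\|\sigma(s)-\tau(t)\|.$$
With $L=\operatorname{len}\sigma+\operatorname{len}\tau$, we define
$$d_S(\sigma,\tau)=\inf_MI(M),\qquad d_A(\sigma,\tau)=\frac{d_S(\sigma,\tau)}L,\qquad d_F(\sigma,\tau)=\inf_MH(M).$$
If both curves are points, we set $d_A(\sigma,\tau)=\|\sigma-\tau\|^p$.

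Here $d_F$ is the Fréchet distance. The proof of Lemma 5 shows that allowing non-polygonal monotone paths does not change $d_S$.

**Definition 4.** In *$(k,\ell)$-median clustering* under $d_*\in\{d_S,d_A\}$, the queries are the sets $C\subseteq\mathbb X^d_\ell$ with $1\le|C|\le k$, and $f_\tau(C)=\min_{c\in C}d_*(\tau,c)$.

### 3.1 A Weak Triangle Inequality

Any two points have $d_S$-distance zero, so $d_S$ itself satisfies no useful triangle inequality. We therefore work with the *augmented distance*
$$\rho(\sigma,\tau)=\inf_M\big(I(M)+H(M)^{p+1}\big)^{1/(p+1)}\ \ge\ d_F(\sigma,\tau).$$
To compare it with $d_A$, let
$$\varphi(\lambda,t)=\frac{t^{p+1}}{\lambda+t}\approx\min\{t^{p+1}/\lambda,\ t^p\},\qquad\varphi(0,0)=0.$$
This function increases in $t$. Multiplying $t$ by $a\ge1$ multiplies it by a factor between $a^p$ and $a^{p+1}$.

**Lemma 3.** *Every matching $M$ of two curves of total length $L$ satisfies*
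$$H(M)^p\min\{L,H(M)\}\lesssim I(M)\le L\,H(M)^p.\tag1$$
*For every polygonal curve $\sigma$ and every $c\in\mathbb X^d_\ell$,*
$$\operatorname{len}c\le\ell\,(\operatorname{len}\sigma+2\rho(\sigma,c)),\qquad d_A(\sigma,c)\approx\varphi(\operatorname{len}\sigma,\rho(\sigma,c)).\tag2$$

*Proof.* Write $H=H(M)$ and $I=I(M)$. Measured by $ds+dt$, the path $M$ has length $L$, and the distance between matched points is $1$-Lipschitz along it. This distance is thus at least $H/2$ on a part of length $\min\{L,H/2\}$, which gives (1).

Each edge of $c$ has length at most $\operatorname{len}\sigma+2d_F(\sigma,c)$, which gives the first part of (2). The second part is immediate for $L=0$, so let $L>0$ and put $t=(I+H^{p+1})^{1/(p+1)}$. If $H\le L$, then (1) gives $t^{p+1}\approx I$ and $t\lesssim L$. If $H>L$, it gives $t\approx H$ and $I\approx LH^p$. In both cases $I/L\approx\varphi(L,t)$. Taking infima yields $d_A\approx\varphi(L,\rho)$. Finally, $L+\rho\approx\operatorname{len}\sigma+\rho$ by the first part of (2). ∎

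**Theorem 6.** *Let $x,z\in\mathbb X^d_m$, and let $y$ be a polygonal curve of any complexity. With constants depending only on $p$,*
$$\rho(x,z)^{p+1}\lesssim m^\theta\big(\rho(x,y)^{p+1}+\rho(y,z)^{p+1}\big),\tag3$$
$$\operatorname{len}x\lesssim\operatorname{len}y+m^\theta\rho(x,y).\tag4$$

*Proof.* Fix matchings $M_1$ of $x,y$ and $M_2$ of $y,z$, and write $I_i=I(M_i)$ and $H_i=H(M_i)$. Run both matchings simultaneously, synchronized by the position on $y$. Where $y$ waits in both, let $x$ move first. This gives a joint traversal of the three curves, and in particular a matching $M$ of $x$ and $z$. Let $f=\|x-y\|$ and $g=\|y-z\|$ be the current distances, and let $ds_x,ds_y,ds_z$ be the arc length elements.

*Slow pieces.* Suppose time is cut into pieces, in each of which $x$ stays on one edge. Call a piece *slow* if $x$ advances by $\delta$ in it while $y$ advances by less than $\delta/4$. In a slow piece, $y$ stays within $\delta/4$ of its initial position $y_0$. At most $3\delta/4$ of the segment traversed by $x$ is within $3\delta/8$ of $y_0$. So $\int f^p\,ds_x\ge(\delta/4)(\delta/8)^p$ over the piece, and
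$$\sum_{\text{slow}}\delta^{p+1}\lesssim I_1.\tag5$$
By Hölder's inequality, $x$ advances by $O(m^\theta I_1^{1/(p+1)})$ during any $m$ slow pieces. Cutting only at the vertices of $x$, we get $\operatorname{len}x\le4\operatorname{len}y+O(m^\theta I_1^{1/(p+1)})$. This proves (4).

*The cross terms.* Put $E=I_1+I_2+H_1^{p+1}+H_2^{p+1}$. We have $H(M)\le H_1+H_2$ and
$$I(M)\lesssim\int(f^p+g^p)(ds_x+ds_z)\le I_1+I_2+\int g^p\,ds_x+\int f^p\,ds_z.$$
By symmetry it suffices to show $\int g^p\,ds_x\lesssim m^\theta E$. We may assume $E>0$. Choose $\zeta>0$ so small that
$$\int(g+\zeta)^p(ds_y+ds_z)+(H_2+\zeta)^{p+1}\le2E.$$

Divide time into *phases*. If $g+\zeta=h$ at the start of a phase, we call $h$ its *height*. The phase ends when $y$ and $z$ together have advanced by $h/2$, or when the traversal ends. There are finitely many phases, and $h/2\le g+\zeta\le3h/2$ throughout a phase. Every phase but the last contributes at least $(h/2)^{p+1}$ to the integral above, and the last has $h\le H_2+\zeta$. Hence
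$$\sum_{\text{phases}}h^{p+1}\lesssim E.\tag6$$

Cut the phases into pieces at the vertices of $x$. There are three kinds of pieces.

- *Pieces that are not slow.* Within a phase of height $h$, the curve $x$ advances by at most $2h$ in such pieces. By (6), they contribute $O(E)$ to $\int g^p\,ds_x$.
- *Slow pieces that begin a phase.* Each contributes $O(h^p\delta)=O(h^{p+1}+\delta^{p+1})$. By (5) and (6), the total is $O(E)$.
- *The remaining slow pieces.* Each begins at a vertex of $x$, so there are at most $m$ of them. Since $g\le H_2$, they contribute $O(H_2^p\,m^\theta I_1^{1/(p+1)})=O(m^\theta E)$.

Taking infima over $M_1$ and $M_2$ proves (3). ∎

**Corollary 1.** *The distance $d_A$ is a quasi-metric on $\mathbb X^d_\ell$.*

*Proof.* Let $x,y,z\in\mathbb X^d_\ell$. By symmetry we may assume $\rho(y,z)\le\rho(x,y)$. Then (3) gives $\rho(x,z)\lesssim\rho(x,y)$, and (2) gives $d_A(x,z)\lesssim\varphi(\operatorname{len}x,\rho(x,y))\approx d_A(x,y)$. ∎

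### 3.2 Reduction to a Quasi-Metric Space

Call $y\in\mathbb X^d_\ell$ a *simplification* of $\tau$ if $d_A(\tau,y)\le2\,d_A(\tau,c)$ for all $c\in\mathbb X^d_\ell$. Lemma 7 below computes one.

The curve $\tau$ may be much longer than its simplification, which dilutes the average. The next lemma absorbs this effect into a weight, so that the factor $m^\theta$ is lost only once.

**Lemma 4.** *Let $y$ be a simplification of an input curve $\tau$, and let $e$ be any number with $e\approx\rho(\tau,y)$. Put*
$$\omega=\frac{\operatorname{len}y+e}{\operatorname{len}\tau},\qquad\eta=\varphi(\operatorname{len}y,e).$$
*Then $m^{-\theta}\lesssim\omega\lesssim1$, and for all $c\in\mathbb X^d_\ell$,*
$$\omega\,\big(\eta+d_A(y,c)\big)\ \lesssim\ d_A(\tau,c)\ \lesssim\ m^\theta\,\omega\,\big(\eta+d_A(y,c)\big).$$

*Proof.* Let $\lambda=\operatorname{len}\tau$ and $s=\operatorname{len}y+e=\omega\lambda$. By (2) and the growth of $\varphi$, we have $e\lesssim\rho(\tau,c)$ for all $c\in\mathbb X^d_\ell$. Taking for $c$ the starting point of $\tau$ gives $e\lesssim\lambda$. So $s\lesssim\lambda$ by (2), while $\lambda\lesssim m^\theta s$ by (4). This proves the bounds on $\omega$.

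Fix $c$ and let $t=e+\rho(y,c)$. Apply (3) with middle curve $\tau$. The outer curves $y$ and $c$ have constant complexity, so $t\lesssim\rho(\tau,c)$. Since $\omega\lesssim1$, we obtain
$$d_A(\tau,c)\gtrsim\frac{t^{p+1}}{s/\omega+t}\gtrsim\omega\,\varphi(s,t).$$

For the upper bound, apply (3) with middle curve $y$. This gives
$$d_A(\tau,c)\lesssim\frac{\rho(\tau,c)^{p+1}}\lambda\lesssim m^\theta\omega\,\frac{t^{p+1}}s.$$
By (1) and the triangle inequality for $d_F$, we also have $d_A(\tau,c)\le d_F(\tau,c)^p\lesssim t^p\lesssim m^\theta\omega\,t^p$. Together these bounds give $d_A(\tau,c)\lesssim m^\theta\omega\,\varphi(s,t)$.

Finally, since $e\le t$,
$$\varphi(s,t)\approx\varphi(\operatorname{len}y,t)\approx\varphi(\operatorname{len}y,e)+\varphi(\operatorname{len}y,\rho(y,c))\approx\eta+d_A(y,c).\qquad∎$$

Given an input $T$, choose $y_\tau,\omega_\tau,\eta_\tau$ as in the lemma for each $\tau\in T$. For $c\in\mathbb X^d_\ell$ put $y_c=c$ and $\eta_c=0$. On the disjoint union of $T$ and $\mathbb X^d_\ell$, define $\Delta(a,a)=0$ and
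$$\Delta(a,b)=\eta_a+\eta_b+d_A(y_a,y_b)\qquad(a\ne b).$$
By Corollary 1, $\Delta$ is a quasi-metric. Lemma 4 states that
$$\omega_\tau\Delta(\tau,c)\lesssim d_A(\tau,c)\lesssim m^\theta\omega_\tau\Delta(\tau,c).\tag7$$
Both facts remain true if $\Delta$ is replaced by a symmetric constant-factor approximation.

### 3.3 The VC Dimension of an Approximation

Call a set *tame* if it lies in a real space of constant dimension and is defined by a Boolean formula of size $(m/\varepsilon)^{O(1)}$ in polynomial inequalities of constant degree. We use two standard facts about $N$ polynomials of constant degree in a constant number of variables [2, Chapters 11–14]:

- Their realizable sign vectors can be listed, each with a sample point, in time $N^{O(1)}$.
- Quantifiers can be eliminated from a formula over them in time polynomial in its size, leaving polynomials of constant degree.

So tame sets are effectively closed under quantification over a constant number of real variables. They are also effectively closed under polynomial-time computable Boolean combinations of $(m/\varepsilon)^{O(1)}$ sets, by evaluating the combination on each realizable sign vector.

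The vertices of two curves divide their parameter rectangle into closed *cells*. For points $P\le Q$ in a common cell, let $F(P,Q)$ be the least value of the integral in Definition 3 over monotone paths from $P$ to $Q$. The following fact is known [24].

**Lemma 5.** *The value $F(P,Q)$ is attained by a path with at most three straight pieces.*

*Proof.* In a degenerate cell the path is forced. Otherwise the difference of the matched points is $z_0+su-tv$ for unit vectors $u,v$. With $a=s+t$ and $b=s-t$, it equals
$$z_0+a\,\frac{u-v}2+b\,\frac{u+v}2.$$
Since $u-v\perp u+v$, its norm is a convex function of $b$ with a minimizer $b^*$ that does not depend on $a$. The integral is taken with respect to $a$. It is therefore optimal to choose, for every $a$, the point of the rectangle spanned by $P$ and $Q$ whose $b$-coordinate is closest to $b^*$. These points form a monotone path with at most three pieces. ∎

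**Lemma 6.** *Let $\tau$ be an input curve and $d_*\in\{d_S,d_A\}$. There is a function $\tilde d_\tau$ on $\mathbb X^d_\ell$ with*
$$d_*(\tau,c)\le\tilde d_\tau(c)\le(1+\varepsilon)\,d_*(\tau,c)$$
*whose graph is tame. A formula for the graph can be computed in time $(m/\varepsilon)^{O(1)}$.*

*Proof.* Dividing by $\operatorname{len}\tau+\operatorname{len}c$ preserves tameness, so it suffices to treat $d_S$. We obtain the factor $1+O(\varepsilon)$, which is enough after rescaling $\varepsilon$. Put $\xi=\varepsilon/m$.

*Portals.* Fix $c$ and a number $h\ge0$. For each vertex of either curve and each edge of the other, take the parameter of the point of that edge closest to the vertex. Shift it by $j\xi h$ for all integers $|j|\le\lceil1/\xi\rceil$, and keep the shifts that stay on the edge. These parameters, together with the parameters of all vertices, are the *portals*.

A *chain* is a nondecreasing sequence of pairs of portals that leads from $(0,0)$ to $(\operatorname{len}\tau,\operatorname{len}c)$ and has consecutive pairs in a common cell. Its cost is the sum of the values $F$ over its steps, and is at least $d_S(\tau,c)$.

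We claim that for every matching $M$ there are an $h$ and a chain with at most $m+\ell$ steps and cost $(1+O(\varepsilon))I(M)$.

Let $H=H(M)$ and $h=\min\{\operatorname{len}\tau+\operatorname{len}c,\ H\}$. Cut $M$ into at most $m+\ell$ parts, each inside one cell, at points where one curve is at a vertex. At such a point, the other curve is within arc length $h$ of the point of its current edge closest to that vertex. Round both coordinates of each cut point down to the nearest portal. This changes each coordinate by at most $\xi h$, and it preserves order and membership in cells. So the rounded points form a chain.

Consider a part of $M$ from $P$ to $Q$, with rounded endpoints $P'$ and $Q'$. First prepend the segment from $P'$ to $P$, at cost $O(\xi hH^p)$. Then replace every point of the path by its coordinatewise minimum with $Q'$. The result is a monotone path from $P'$ to $Q'$.

This replacement does not increase lengths, moves points by $O(\xi h)$, and affects only a final portion of the path. On that portion one curve advances by at most $\xi h$. The other moves along a single edge while staying within $O(H)$ of a fixed point, so the portion has length $O(h)$. The replacement therefore adds $O(h\cdot\xi hH^{p-1})=O(\xi hH^p)$ to the cost. Over all parts, the additional cost is $O(m\xi hH^p)$, which is $O(\varepsilon)I(M)$ by (1). This proves the claim.

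*One cell.* A straight piece in a cell costs its $\ell_1$-length times $N(z,z')^p$. Here $z,z'\in\mathbb R^d$ are the differences of the matched points at its ends, and
$$N(z,z')=\Big(\int_0^1\|(1-u)z+uz'\|^p\,du\Big)^{1/p}.$$
This is a norm on $\mathbb R^{2d}$. We can thus compute a maximum $\tilde N$ of $\varepsilon^{-O(1)}$ linear functionals with $N\le\tilde N\le(1+\varepsilon)N$. Let $\tilde F(P,Q)$ be the least cost of a monotone path with three pieces when $N$ is replaced by $\tilde N$. By Lemma 5, $F\le\tilde F\le(1+\varepsilon)^pF$.

*The test.* Given $(c,h,r)$ with $r>0$, round each value of $\tilde F$ up to a multiple of $\xi r$. Accept if some chain has rounded cost at most $r$. Acceptance implies $d_S(\tau,c)\le r$. Conversely, by the claim, every $r>(1+O(\varepsilon))d_S(\tau,c)$ is accepted for some $h$, because rounding adds at most $(m+\ell)\xi r=O(\varepsilon r)$.

The test is a shortest path computation. Its input consists of the answers to $(m/\varepsilon)^{O(1)}$ questions of the following form: do two given pairs of portals $P,Q$ exist, lie in a given cell, satisfy $P\le Q$, and have $\tilde F(P,Q)\le j\xi r$? Here $0\le j\le1/\xi$. Each question defines a tame set of triples $(c,h,r)$. Indeed, it suffices to quantify over the edge lengths of $c$, the four portals and their closest points, two bend points, and three upper bounds on $\tilde N$.

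The set of accepted triples is therefore tame. So is the graph of
$$\tilde d_\tau(c)=\inf\{r\mid(c,h,r)\text{ is accepted for some }h\}.\qquad∎$$

**Corollary 2.** *For the functions $C\mapsto\min_{c\in C}\tilde d_\tau(c)$, Theorem 5 applies with $\mathcal D=O(k\log(km/\varepsilon))$.*

*Proof.* Fix the scalars $a_\tau$. Whether $\tau$ belongs to the range given by $(C,r)$ is determined by the signs of $k(m/\varepsilon)^{O(1)}$ polynomials of constant degree in $v=kd\ell+1$ variables. A family of $N\ge v$ such polynomials has at most $(O(N/v))^v$ sign vectors [19]. A shattered set of size $s$ therefore satisfies $2^s\le(sk(m/\varepsilon)^{O(1)})^v$, which gives the bound. ∎

**Lemma 7.** *Let $k$ be constant. For $s$ weighted input curves, a $(1+\varepsilon)$-approximate $(k,\ell)$-median solution under $d_S$ or $d_A$ can be computed deterministically in time $(sm/\varepsilon)^{O(1)}$.*

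*Proof.* In this proof, tame refers to size $(sm/\varepsilon)^{O(1)}$. For $r>0$, round each term $\mu_\tau\min_{c\in C}\tilde d_\tau(c)$ up to a multiple of $\varepsilon r/s$. Let $\mathcal A$ be the set of pairs $(C,r)$ for which the rounded terms sum to at most $r$. This set is tame. Membership implies $\operatorname{cost}(C)\le r$, and it holds whenever $r>(1+O(\varepsilon))\operatorname{cost}(C)$.

Compute the infimum $r^*$ of $r$ over $\mathcal A$. If $r^*>0$, return the centers of a sample point of $\mathcal A$ with $r\le(1+\varepsilon)r^*$, and rescale $\varepsilon$.

If $r^*=0$, there is a sequence of solutions whose costs tend to zero. Pass to a subsequence with a fixed assignment of curves to centers. The inputs have positive length, so by (2) each has Fréchet distance tending to zero from its center. The vertices of the used centers are then bounded, and a limit point is a solution of cost zero. The solutions of cost zero form a tame set, and we return a sample point of it. ∎

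### 3.4 The Algorithm

We can now state the construction.

**Algorithm 1.** $(k,\ell)$-Median-Coreset$(T,\varepsilon)$

1. For each $\tau\in T$, compute a simplification $y_\tau$ (Lemma 7 with $s=k=1$) and the numbers $\omega_\tau,\eta_\tau$ (Lemma 4).
2. Compute numbers $\gamma_\tau$ with respect to $\Delta$:
   - (a) Under $d_A$, apply Lemma 1 with weights $\mu_\tau\omega_\tau$.
   - (b) Under $d_S$ with $k=1$, apply Lemma 1 twice, with weights $\mu_\tau\omega_\tau$ and $\mu_\tau\omega_\tau\operatorname{len}\tau$, and add the results.
   - (c) Under $d_S$ with $k\ge2$, partition $T$ into classes in which $\omega_\tau$ and $\operatorname{len}\tau$ each vary by a factor of at most $2$. Apply Lemma 2 to each class.
3. Replace $\gamma_\tau$ by $Km^\theta\gamma_\tau+1/n$, for a sufficiently large constant $K$.
4. Return the sample of Theorem 5 with error $\varepsilon/4$ and $\delta=1/10$.

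*Proof of Theorems 1 and 2.* Step 1 takes time $m^{O(1)}$ per curve. A suitable value $e$ is obtained by approximating $d_A(\tau,y_\tau)$ with Lemma 6 and inverting (2). Lemma 6 also evaluates $\Delta$ on $T$, up to a constant factor, in constant time. The running times now follow from Lemmas 1 and 2.

We check that step 3 produces sensitivity bounds. In case (a) this is immediate from (7), and the bounds sum to $O(km^\theta)$.

In case (b) we use
$$d_S(\tau,c)=\operatorname{len}\tau\cdot d_A(\tau,c)+\operatorname{len}c\cdot d_A(\tau,c).$$
There is only one center, so the factor $\operatorname{len}c$ is the same for all $\tau$. The cost is thus a nonnegative combination of two weighted $d_A$-costs, and the sum of their sensitivity bounds is a sensitivity bound for it. The total is $O(m^\theta)$.

In case (c), Lemma 4 shows that $O(\log(2m)\log(2\Lambda))$ classes suffice, and they can be found by sorting. Fix a class with representative values $\omega$ and $\lambda$, and put $W_c=\lambda+\operatorname{len}c$. By (7), every curve $\tau$ of the class satisfies
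$$\omega W_c\,\Delta(\tau,c)\lesssim d_S(\tau,c)\lesssim m^\theta\omega W_c\,\Delta(\tau,c).$$
So Lemma 2 and step 3 give sensitivity bounds for the class. These remain valid for $T$, whose cost is at least that of the class. For constant $k$ their sum is $O(\Gamma)$, with $\Gamma$ as in Theorem 2.

For large $K$, the same numbers are sensitivity bounds for the approximations of Lemma 6 with error $\varepsilon/4$. By Theorem 5 and Corollary 2, step 4 returns an $\varepsilon/4$-coreset of the stated size for these approximations. It is an $\varepsilon$-coreset for the exact distances. The total failure probability is at most $3/10$. ∎

## 4 Approximation Algorithms for $(k,\ell)$-Median Clustering

The coresets remove the dependence on $n$ from the expensive optimization step.

*Proof of Theorem 4.* Under $d_A$, or under $d_S$ with $k=1$, compute an $\varepsilon/8$-coreset by Theorem 1. It has $(m/\varepsilon)^{O(1)}$ curves. Apply Lemma 7 to it with error $\varepsilon/8$. The resulting approximation factor on the input is at most $(1+\varepsilon/8)^2/(1-\varepsilon/8)\le1+\varepsilon$. For the last statement of the theorem, apply Lemma 7 directly to the input. ∎

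## 5 Lower Bounds

The first construction hides a long oscillation in each curve and detects it with a small detour of the center.

*Proof of Theorem 3(1).* Put $q=\lfloor(m-2)/2\rfloor$ and $h=q^{1/(p+1)}\ge1$. For an integer $N$ chosen below, let $x_i=4(i+1)h$ for $0\le i\le N$, and let $B=4(N+2)h$.

For $1\le i\le N$, the curve $\tau_i$ runs along the first axis from $0$ to $B$, but visits the pair of positions $x_i+1,\ x_i$ a total of $q$ times on the way. It has $2q+2\le m$ vertices. For $0\le i\le N$, the center $c_i$ has the five vertices
$$(0,0),\quad(x_i-2h,0),\quad(x_i,2h),\quad(x_i+2h,0),\quad(B,0).$$

For $j\ne i$, match $\tau_j$ and $c_i$ by their first coordinates, letting $c_i$ wait during the oscillation. This costs $O(q+h^{p+1})$, so
$$d_S(\tau_j,c_i)\le bq\tag8$$
for a constant $b$. On the other hand, a part of $\tau_i$ of length at least $2q$ has distance at least $\sqrt2h-1\ge0.4h$ from all of $c_i$. So, for a constant $a>0$,
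$$d_S(\tau_i,c_i)\ge a\,q^{1+\theta}.\tag9$$

Let $N=\lfloor aq^\theta/(7b)\rfloor$, which is $\Omega(m^\theta)$ for large $m$. The input consists of $k$ translates of $\{\tau_1,\dots,\tau_N\}$, placed so far apart that a center in one copy is never the nearest center for a curve in another.

Let $S$ be a $\frac12$-coreset. All input curves have the same length. Using a single point as center and moving it to infinity shows that the total weight of $S$ is at most $\frac32kN$.

Suppose that $S$ misses a curve in at least $k/2$ of the copies. In each such copy, place the center $c_i$ for a missing curve $\tau_i$. In each other copy, place $c_0$. By (8) and (9), the input costs at least $\frac k2aq^{1+\theta}$, while $S$ costs at most
$$\tfrac32kNbq<\tfrac12\cdot\tfrac k2\,aq^{1+\theta}.$$
This is a contradiction, so $|S|\ge kN/2$. All the centers $c_i$ have equal length too, so the same argument applies to $d_A$. ∎

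Taking the straight segment from $(0,0)$ to $(B,0)$ as the middle curve between $\tau_i$ and $c_i$ shows that the factor $m^\theta$ in (3) is optimal as well.

The second construction is in the spirit of Har-Peled's impossibility results [20, 21]. One center favors short curves and the other favors nearby curves.

*Proof of Theorem 3(2).* Let $\kappa=2\cdot3^p$, $B=20\kappa^2$ and $R=B^{-n}$. For $1\le j\le n$, let $\tau_j$ be the segment from $x_j$ to $x_j+\lambda_j$, where
$$x_j=B^{-j},\qquad\lambda_j=RB^{pj-2pn}.$$
Then $\lambda_j\le R\le x_j\le1$ and $\Lambda=2^{O(n)}$.

For $1\le t\le n$, let $C_t$ consist of the segment from $-R$ to $0$ and the point $-G$, where $G=B^{2(n-t)}$. Put $P_t=RB^{-pt}$. The distance $d_S$ from $\tau_j$ to the segment is between $1$ and $\kappa$ times $Rx_j^p=P_tB^{p(t-j)}$. Its distance to the point is between $1$ and $\kappa$ times $\lambda_jG^p=P_tB^{p(j-t)}$. Hence
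$$P_tB^{-p|j-t|}\le f_{\tau_j}(C_t)\le\kappa P_tB^{-p|j-t|},$$
and $P_t\le\operatorname{cost}(C_t)\le3\kappa P_t$.

The query $C_j$ shows that $\tau_j$ has weight at most $\frac92\kappa$ in any $\frac12$-coreset. If such a coreset missed $\tau_t$, its cost for $C_t$ would be at most
$$\frac92\kappa^2P_t\cdot\frac2{B-1}<\frac{P_t}2,$$
a contradiction. ∎

## 6 Conclusion

Replacing the maximum in the Fréchet distance by an average changes the dependence of the coreset size on $m$ from at most logarithmic to $m^{p/(p+1)}$. For $d\ge2$ and $\ell\ge5$ this is tight up to logarithmic factors. Without normalization, two centers already rule out sublinear coresets unless the lengths of the input curves are controlled.

Several questions remain open. Our bounds differ by a factor of $k$, and we have no matching lower bound in $\varepsilon$. The lower bounds concern subsets of the input, and coresets made of synthetic curves might be smaller. The case $d=1$ might also allow a better dependence on $m$. Finally, our running times have large exponents because we rely on quantifier elimination. A fast constant-factor simplification algorithm would remove the main bottleneck of Algorithm 1.
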